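# Graph-Preserving Truncation of Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether $p$ jointly Gaussian random functions can be replaced, node by node, with finite-dimensional vectors that have the same conditional independence graph. We work under the equivalence and regularity conditions of the functional graphical lasso, with regularity exponent $1/2$. We prove that the leading principal scores of every model on a graph $G$ can be supplemented with finitely many further scores, so as to reproduce $G$ exactly, if and only if $G$ is chordal. On any other graph this fails for some smooth model, even for nonlinear encoders that are continuously differentiable on some open set. If $G$ contains an induced subdivision of $K_{2,3}$, then for every $\varepsilon>0$ there is a smooth model in which each such encoder creates a false edge or explains less than a fraction $\varepsilon$ of the variance at some node. On chordal graphs of maximum degree four, exponentially many scores can be necessary. Nevertheless, on every connected graph, a Baire-generic model has orthonormal bases for which infinitely many truncations have exactly the true graph. All results concern population distributions, and the bases depend on the law.

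## 1. Introduction

Consider a centred Gaussian element $X=(X_1,\dots,X_p)$ of a product of Hilbert spaces, such as a vector of random curves. Its graph $G$ has the nodes $1,\dots,p$, and the edge $ij$ is absent precisely when
$$X_i\perp\!\!\!\perp X_j\mid\{X_k\}_{k\ne i,j}.$$
Many estimators of $G$ begin by replacing each curve with finitely many scores, following Qiao et al. (2019). Conditioning on part of a curve differs from conditioning on all of it, so the scores can have edges that the curves do not. This problem disappears at high truncation levels if the curves are finite-dimensional, and it does not arise under the partial separability of Zapata et al. (2022). The apparent need for such structural assumptions led Waghmare, Masak and Panaretos (2023), henceforth WMP, to formulate the graphical lasso directly in Hilbert space.

Is the need real? The failure of principal components does not decide the matter, since they are chosen without regard to the dependence between nodes. A few additional scores, a better basis or a nonlinear encoder might restore the graph. We show that the answer depends on the shape of $G$.

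### 1.1. Related Work

The literature on functional graphical models either imposes structure that makes a given truncation exact, as above, or controls the truncation error as a bias (Zhao et al., 2022, 2024; see also arXiv:2612.31809). Kim and Li (2026) use a separate sufficient reduction of the conditioning variables for each pair of nodes. The closest earlier study of graph-preserving reductions is that of Han et al. (2014), who characterize when the latent factors of a finite-dimensional Gaussian factor model inherit the graph of the data. To our knowledge, it was not known on which graphs an exact finite-dimensional reduction must exist.

Loss of the Markov property under nodewise maps is a classical theme (Burke and Rosenblatt, 1958; van Enter et al., 1993). Our construction for chordal graphs uses elimination without fill-in (Rose, 1970). Our forcing lemma adapts a principle of stochastic realization theory: a splitting subspace contains whatever the past and the future have in common (Lindquist and Picci, 2015). The use of the product of the marginals as a reference measure comes from WMP.

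### 1.2. Contributions

Our main result, Theorem 1, is a dichotomy. On a chordal graph, every model satisfying the equivalence condition of WMP and their regularity condition with exponent $1/2$ has graph-preserving projections that retain any given number of principal scores. No separability is required. On every other graph, there is a smooth model in which retaining one principal score per node and creating no false edge forces infinitely many scores to be retained.

When $G$ contains an induced subdivision of $K_{2,3}$, as large grids do, the obstruction survives giving up exact retention. Theorem 4 shows that explaining a small fraction of the first principal scores can force them to be retained exactly, whatever the encoder. Its proof combines hypercontractivity with a change of measure controlled by the Carleman–Fredholm determinant.

Two further results complete the picture. Exact truncation can require exponentially many scores on the band graph that WMP use in their simulations (Proposition 1). On the other hand, on every connected graph, the models with no graph-preserving bases form a meagre set (Theorem 5).

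These are statements about distributions. The projections we construct depend on the unknown law, and the negative results do not rule out estimators that let the dimension grow and threshold weak edges.

### 1.3. Structure of the Article

Sections 2–4 contain the notation, the problem and the assumptions. Section 5 explains the construction and the obstruction, and Section 6 states the results. Proofs are collected in Section 7.

## 2. Background and Notation

### 2.1. Scores and Correlation Operators

Throughout, the $\mathcal H_j$ are infinite-dimensional real separable Hilbert spaces. The element $X$ is centred Gaussian with covariance $\mathbf C=[\mathbf C_{ij}]$, and each $\mathbf C_{jj}$ is injective, with eigenpairs $(\mu_{jk},e_{jk})$ in decreasing order. We write $\operatorname{dg}$ for the block diagonal part and $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

A *score* of $X_j$ is a variable $\langle f,X_j\rangle$, and the *principal scores* are those with $f=e_{jk}$. The closure of the scores in $L^2$ is denoted by $L_j$, and its elements are *generalized scores*. For a set $S$ of nodes, $L_S$ is the closed span of the $L_j$, $j\in S$. On generalized scores, $\mathbb E[\,\cdot\mid X_S]$ is the orthogonal projection onto $L_S$.

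The map $\mathbf C_{jj}^{1/2}f\mapsto\langle f,X_j\rangle$ extends to a unitary map from $\mathcal H_j$ onto $L_j$. In these coordinates the covariance becomes the *correlation operator matrix* $\mathbf R$, with $\mathbf R_{jj}=\mathbf I$ and $\mathbf C_{ij}=\mathbf C_{ii}^{1/2}\mathbf R_{ij}\mathbf C_{jj}^{1/2}$. We put $\mathbf R_0=\mathbf R-\mathbf I$.

### 2.2. Graphs

A *hole* is an induced cycle of length at least four. A *chord* of a hole is a pair of its nodes that are not consecutive on it. A graph is *chordal* if it has no holes. Equivalently, its nodes can be numbered so that every set $S_i=\{j>i:j\sim i\}$ is a clique (Fulkerson and Gross, 1965). Such a numbering is a *perfect elimination ordering*.

A *theta* is an induced subdivision of $K_{2,3}$. It consists of two non-adjacent nodes joined by three internally disjoint paths, with no other edges among these nodes. For example, deleting the second and fourth nodes of the middle row of a $3\times5$ grid leaves a theta.

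### 2.3. Gaussian Arrays

An *array* is a finite or countable centred Gaussian family $\xi=(\xi_{jk})$, with $\xi_{j1},\xi_{j2},\dots$ placed at node $j$, whose covariance $\boldsymbol\Sigma$ is bounded and boundedly invertible on $\ell^2$. Let $\mathbf K=\boldsymbol\Sigma^{-1}$ and $\xi_j(v)=\sum_kv_k\xi_{jk}$, and let $\delta_k$ denote the unit vectors. The variable $\sum_i\xi_i(\mathbf K_{ij}v)$ is uncorrelated with all variables outside node $j$. Hence
$$\mathbb E[\xi_j(v)\mid\xi_i,\ i\ne j]=-\sum_{i\neq j}\xi_i(\mathbf K_{ij}\mathbf K_{jj}^{-1}v).\tag{2.1}$$
In particular, the edge $ij$ is absent if and only if $\mathbf K_{ij}=\mathbf 0$, as in Theorem 2 of WMP.

## 3. Problem Statement

**Definition 1.** A *compression* of $X$ is a tuple $Y_j=\psi_j(X_j,\omega_j)$, $1\le j\le p$. Here the $\psi_j$ are measurable maps into standard Borel spaces, and the randomizers $\omega_j$ are independent of each other and of $X$.

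A generalized score in $L_j$ is *retained* if it is almost surely a function of $Y_j$. The retained elements form a subspace $V_j(Y)$, and we put $V_S(Y)=\sum_{j\in S}V_j(Y)$. A *false edge* is an edge of the graph of $Y$ that is not an edge of the graph of $X$.

A Borel isomorphism encodes a whole curve as one real number, so finite dimensionality is meaningful only with some regularity. We ask for very little.

**Definition 2.** A compression is:

1. a *projection*, if each $Y_j$ is a finite vector of scores of $X_j$;
2. *linear*, if each $Y_j$ is a finite vector of generalized scores of $X_j$;
3. *finite-dimensional*, if each $Y_j$ is a function of $\omega_j$ and a vector $\phi_j(X_j)\in\mathbb R^{n_j}$, where either the coordinates of $\phi_j(X_j)$ are generalized scores, or $\phi_j$ is Borel and continuously Fréchet differentiable on some non-empty open set.

The third class includes neural encoders with smooth or ReLU activations, followed by arbitrary noise or quantization.

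**Lemma 1.** *A finite-dimensional compression satisfies $\dim V_j(Y)\le n_j$.*

We want to know when $X$ has finite-dimensional compressions that keep its main features and have the same graph.

## 4. Assumptions

We use two of the three assumptions of WMP. Their incoherence condition plays no role.

### 4.1. Equivalence

**Assumption 1.** The law $\mathbb P$ of $X$ and the product $\mathbb Q$ of its marginals are mutually absolutely continuous.

By the Feldman–Hájek theorem, this holds if and only if $\mathbf R_0$ is Hilbert–Schmidt and $\mathbf R$ is boundedly invertible (Bogachev, 1998, Corollary 6.4.11). It has two consequences that we use repeatedly.

First, every $w\in L_S$ can be written uniquely as $\sum_{j\in S}w_j$ with $w_j\in L_j$. We call the $w_j$ its *components*.

Second, every compression $Y$, including $X$ itself, has an almost everywhere positive density with respect to the product of its marginals. It therefore satisfies the global Markov property: $Y_A\perp\!\!\!\perp Y_B\mid Y_S$ whenever $S$ separates $A$ from $B$ in its graph. This is the Pearl–Paz theorem (Lauritzen, 1996, Proposition 3.1 and Theorem 3.7), with Fubini's theorem taking the place of continuity of the density.

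### 4.2. Regularity

**Assumption 2.** For a given $\beta>0$, we have $\mathbf R_0=[\operatorname{dg}\mathbf C]^\beta\,\boldsymbol\Phi\,[\operatorname{dg}\mathbf C]^\beta$ for some Hilbert–Schmidt $\boldsymbol\Phi$.

We call $X$ *smooth* if it satisfies Assumption 1, and Assumption 2 for every $\beta>0$. Marginal covariances are *admissible* if $\mu_{jk}\ge ck^{-s}$ for some $c,s>0$. The covariance of Brownian motion on $[0,1]$ is an example.

## 5. Methodology and Philosophy

### 5.1. Closing a Truncation under Regression

A truncation creates false edges when it discards the variables through which the retained scores interact. The natural remedy is to put those variables back. Suppose that $G$ is chordal and that we wish to retain finite-dimensional subspaces $U_j\subset L_j$.

**Step 1. Regression.** Choose a perfect elimination ordering. For $u\in L_i$ and $j\in S_i$, let $\mathbf B_{ji}u$ be the component at $j$ of $\mathbb E[u\mid X_{S_i}]$.

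**Step 2. Closure.** For $j=1,\dots,p$, set
$$V_j=U_j+\sum_{i<j,\ i\sim j}\mathbf B_{ji}V_i,\tag{5.1}$$
and let $Y_j$ list a basis of $V_j$.

Each node passes variables only to later nodes, so the procedure terminates.

### 5.2. Forced Scores

One might hope to avoid adding variables by arranging for partial covariances to cancel. Cancellation is impossible when the partial covariance in question is a variance. Write $\Delta_Sh=h-\mathbb E[h\mid Y_S]$.

**Lemma 2 (Forcing).** *Let $X$ satisfy Assumption 1 and let $Y$ be any compression. Let $A,B,S$ be disjoint sets such that $S$ separates $A$ from $B$ in the graphs of both $X$ and $Y$.*

1. *If $f=f(Y_A)$ and $g=g(Y_B)$ are square-integrable, then $\Delta_S\mathbb E[f\mid X_S]$ and $\Delta_S\mathbb E[g\mid X_S]$ are orthogonal.*
2. *If $u\in V_A(Y)$, $v\in V_B(Y)$ and $\mathbb E[u-v\mid X_S]\in V_S(Y)$, then every component of $\mathbb E[u\mid X_S]$ is retained.*

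On a four-cycle, each pair of opposite nodes separates the other pair. Two retained scores can then force two more, which force another two, without end.

## 6. Theoretical Guarantees

### 6.1. The Dichotomy

**Theorem 1.** *For a graph $G$, the following are equivalent.*

*(a) $G$ is chordal.*

*(b) For every $m$, every $X$ with graph $G$ that satisfies Assumption 1 and Assumption 2 with $\beta=1/2$ has a projection with graph $G$ that retains the first $m$ principal scores of each node.*

*(c) Every smooth $X$ with graph $G$ has a finite-dimensional compression without false edges that retains the first principal score of each node.*

*Proof.* Theorem 2 below gives (a)⇒(b), and (b)⇒(c) is immediate. Theorem 3, applied to a single hole, gives (c)⇒(a). ∎

### 6.2. Chordal Graphs

**Theorem 2.** *Let $X$ satisfy Assumption 1 and have a chordal graph $G$. Let $Y$ be given by (5.1), where $\dim U_j\le m$ for all $j$.*

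1. *$Y$ has no false edges, and $\dim V_j\le m2^{p-1}$. If $G$ is a forest, then $\dim V_j\le mp$.*
2. *There is an $m_0$, depending on $X$, such that $Y$ has graph $G$ whenever each $U_j$ contains the first $m_0$ principal scores.*
3. *Suppose that Assumption 2 holds with $\beta=1/2$. If the $U_j$ consist of scores, then $Y$ is a projection. Moreover, the $\mathcal H_j$ have orthonormal bases whose truncations have graph $G$ along a sequence of node-dependent levels tending to infinity.*

**Remark 1.** The exponent $1/2$ is sharp, already for the path $1-2-3$. Given $\beta<1/2$, let $u\in L_2$ correspond to a unit vector in $\operatorname{ran}\mathbf C_{22}^{\beta}\setminus\operatorname{ran}\mathbf C_{22}^{1/2}$. Let the standardized first principal scores of $X_1$ and $X_3$ be $(u+z_1)/\sqrt2$ and $(u+z_3)/\sqrt2$. Take the standard normals $z_1,z_3$, the other principal scores of these two nodes, and $X_2$ to be independent. Assumptions 1 and 2 hold with exponent $\beta$. By Lemma 2, a compression that retains the two first principal scores without a false edge must retain $u$. No projection does, since $u$ is not a score.

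Exponential growth in Theorem 2 cannot be avoided in general.

**Proposition 1.** *Let $G$ join $i$ and $j$ when $1\le|i-j|\le2$, and let $p\ge6k-4$. There is a smooth $X$ with graph $G$ for which every compression without false edges that retains the first principal score of each node has $\max_j\dim V_j(Y)\ge2^k-1$.*

For $p=100$, one principal score per node can thus force $131{,}071$ scores at a single node.

### 6.3. Graphs with Holes

**Theorem 3.** *Let $\mathcal C$ be a family of holes of $G$ such that each node lies on at most $m$ of them. For any admissible marginal covariances, there is a smooth $X$ with these marginals and graph $G$ for which the following holds. Every finite-dimensional compression that retains the first $m$ principal scores of each node has, for each hole in $\mathcal C$, a false edge that is a chord of this hole.*

On a square grid, for example, retaining four principal scores per node can force a false diagonal in every square.

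### 6.4. Incompressible Models

Theorem 3 requires certain scores to be retained exactly. In the presence of a theta, this requirement can be dropped.

**Theorem 4.** *Let $G$ contain a theta, and let $\varepsilon>0$. For any admissible marginal covariances, there is a smooth $X$ with these marginals and graph $G$ for which the following holds. If a compression $Y$ has no false edges and*
$$\operatorname{Var}\mathbb E[\langle e_{j1},X_j\rangle\mid Y_j]\ge\varepsilon\mu_{j1}\qquad\text{for all }j,$$
*then $V_j(Y)$ is infinite-dimensional at four or more nodes. In particular, $Y$ is not finite-dimensional.*

The fraction of variance explained at node $j$ is $\mathbb E\|\mathbb E[X_j\mid Y_j]\|^2/\operatorname{tr}\mathbf C_{jj}$.

**Corollary 1.** *Let $G$ contain a theta. For every $\varepsilon>0$ there is a smooth $X$ with graph $G$ such that each finite-dimensional compression without false edges explains less than a fraction $\varepsilon$ of the variance at some node. For $\varepsilon=1/5$, all the $X_j$ can be taken to be standard Brownian motions.*

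*Proof.* Apply Theorem 4 with $\varepsilon'$ in place of $\varepsilon$. At some node the fraction explained is less than $\varepsilon'+1-\mu_{j1}/\operatorname{tr}\mathbf C_{jj}$. Take $\varepsilon'=\varepsilon/2$ and marginals with $\mu_{j1}/\operatorname{tr}\mathbf C_{jj}\ge1-\varepsilon/2$. For Brownian motion this ratio is $8/\pi^2>0.81$, so $\varepsilon'=0.01$ suffices. ∎

**Remark 2.** The theta cannot be replaced by an arbitrary hole. On the four-cycle $1,2,3,4$, under Assumption 1, choose coordinates within each node so that $\mathbf K_{jj}=\mathbf I$. Since $\mathbf K_{34}$ is compact, its singular value decomposition supplies finite-dimensional spaces $V_3,V_4$, increasing to dense subspaces, with $\mathbf K_{43}V_3\subset V_4$ and $\mathbf K_{34}V_4\subset V_3$. Take any finite-dimensional $V_2\supset\mathbf K_{23}V_3$ and $V_1\supset\mathbf K_{14}V_4$. By (2.1), the resulting linear compressions have no false edges, and they can explain any fraction of the variance less than one. We do not know whether the same is true of longer cycles.

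### 6.5. Generic Models

Fix a centred Gaussian product measure $\mathbb Q_0$ with injective covariance, and orthonormal bases $(b_{jk})_k$ of the $\mathcal H_j$. Applying the Gram–Schmidt process to the scores $\langle b_{jk},X_j\rangle$ under $\mathbb Q_0$ gives coordinates $\xi_{jk}$.

Let $\mathcal M_G$ be the set of centred Gaussian laws that are equivalent to $\mathbb Q_0$ and whose graph is contained in $G$. By the Feldman–Hájek theorem and (2.1), these laws correspond to the positive invertible precision matrices $\mathbf K$ of $\xi$ for which $\mathbf K-\mathbf I$ is Hilbert–Schmidt and vanishes on the non-edges. With the Hilbert–Schmidt metric, $\mathcal M_G$ is an open subset of a Hilbert space, and hence a Baire space.

**Theorem 5.** *Let $G$ be connected.*

1. *For every $m$, there is an open dense subset of $\mathcal M_G$ on which $X$ has graph $G$ and admits a projection with graph $G$ that retains $\langle b_{jk},X_j\rangle$ for all $j$ and all $k\le m$.*
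2. *For every law in a dense $G_\delta$ subset of $\mathcal M_G$, the graph of $X$ is $G$, and there are orthonormal bases $(f_{jk})_k$ such that the vectors $(\langle f_{jk},X_j\rangle)_{k\le M}$ have graph $G$ for infinitely many $M$.*

The obstruction is therefore exceptional in the sense of category, although by Theorem 3 no choice of $\beta$ in Assumption 2 excludes it.

## 7. Appendix

### 7.1. Compressions and Forced Scores

*Proof of Lemma 1.* Suppose that $z=(z_1,\dots,z_{n_j+1})$ is orthonormal in $V_j(Y)$. Fixing a typical value of $\omega_j$, we get $z=\psi(\phi_j(X_j))$ almost surely for some measurable $\psi$.

If the coordinates of $\phi_j(X_j)$ are generalized scores, then each $z_i=\mathbb E[z_i\mid\phi_j(X_j)]$ lies in their span. This is impossible.

Otherwise, let $\phi_j$ be continuously differentiable on the non-empty open set $O$. This set has positive probability because $\mathbf C_{jj}$ is injective. Write $X_j=\sum_iz_ih_i+X'$, where $h_i=\mathbb E[z_iX_j]$ and $X'$ is independent of $z$. By Fubini's theorem there is a value $x'$ such that the map
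$$\Psi(t)=\phi_j\Big(\sum_it_ih_i+x'\Big),\qquad t\in\mathbb R^{n_j+1},$$
is continuously differentiable on a non-empty open set and satisfies $\psi(\Psi(t))=t$ almost everywhere. Near a point of this open set where the derivative has maximal rank, the constant rank theorem gives $C^1$ coordinates in which $\Psi$ does not depend on the last coordinate. By Fubini's theorem, $\Psi$ is then not injective on any set of full measure, a contradiction. ∎

*Proof of Lemma 2.* Put $\bar f=\mathbb E[f\mid X_S]=\mathbb E[f\mid X_S,\omega_S]$, and define $\bar g$ likewise. The global Markov property of $X$ gives $\mathbb E[fg]=\mathbb E[\bar f\bar g]$. That of $Y$, together with $\mathbb E[f\mid Y_S]=\mathbb E[\bar f\mid Y_S]$, gives
$$\mathbb E[fg]=\mathbb E\big[\mathbb E[\bar f\mid Y_S]\,\mathbb E[\bar g\mid Y_S]\big].$$
Subtracting the two identities proves part 1.

For part 2, let $w=\mathbb E[u\mid X_S]$. By hypothesis $\Delta_S\mathbb E[v\mid X_S]=\Delta_Sw$, so part 1 gives $\Delta_Sw=0$. Thus $\sum_{j\in S}w_j=\psi(Y_S)$ almost surely. By Assumption 1, this identity also holds almost surely when the nodes are made independent. Fixing typical values of $(X_i,\omega_i)$ for $i\ne j$ shows that $w_j$ is a function of $Y_j$. ∎

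### 7.2. Chordal Graphs

*Proof of Theorem 2.* We first check that $S_i$ separates $i$ from the other nodes greater than $i$. Otherwise, take a shortest path avoiding $S_i$ from $i$ to such a node. It has interior nodes, all smaller than $i$. The two path neighbours of its smallest node are adjacent, by the choice of ordering. So the path can be shortened, a contradiction.

For $u\in V_i$ we therefore have
$$\mathbb E[u\mid X_{i+1},\dots,X_p]=\sum_{j\in S_i}\mathbf B_{ji}u\in\sum_{j\in S_i}V_j.$$
Hence $Y_i$ is a linear function of $Y_{S_i}$ plus noise independent of $Y_{i+1},\dots,Y_p$. The Gaussian vector $Y$ is non-degenerate by Assumption 1, and its density is the product of the conditional densities of $Y_i$ given $Y_{S_i}$. This is a factorization over cliques of $G$, so there are no false edges.

By induction, $\dim V_j$ is at most $m$ times the number of increasing paths ending at $j$, including the trivial path. This number is at most $2^{p-1}$ in general and at most $p$ in a forest. This proves part 1.

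For part 2, fix an edge $ij$, and let $S$ consist of all other nodes. Let $P$, $P'$ and $P_n$ be the orthogonal projections onto $L_S$, onto $\sum_{k\in S}V_k$, and onto the span of the first $n$ principal scores of the nodes in $S$. Since $ij$ is an edge, there are $u\in L_i$ and $v\in L_j$ with $\mathbb E[(u-Pu)(v-Pv)]\ne0$. By density, we may take them to be finite combinations of principal scores.

If each $U_k$ contains the first $n$ principal scores, then $\|Pu-P'u\|_{L^2}\le\|Pu-P_nu\|_{L^2}$. The right side tends to zero, and the same holds for $v$. For large $n$, the variables $u$ and $v$ are thus retained and have non-zero partial covariance given $Y_S$. Take for $m_0$ the largest $n$ required by any edge.

For part 3, identify $L_j$ with $\mathcal H_j$. The vector $w$ of components of $\mathbb E[u\mid X_S]$, for $u\in L_i$ and $i\notin S$, solves $\mathbf R_{SS}w=\mathbf R_{Si}u$. That is,
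$$w=\mathbf R_{Si}u-(\mathbf R_0)_{SS}w.$$
Under Assumption 2 with $\beta=1/2$, the $j$th component of the right side lies in $\operatorname{ran}\mathbf C_{jj}^{1/2}$, and so it is a score.

Now repeat the construction, each time taking for $U_j$ the previous $V_j$ together with more principal scores. This gives increasing finite-dimensional subspaces of $\mathcal H_j$ with dense union. Choose orthonormal bases adapted to them. ∎

### 7.3. Construction of Smooth Models

Call an array *tame* if the column $(j,k)$ of $\boldsymbol\Sigma-\mathbf I$ has norm at most $c\theta^k$, for some $c>0$ and $\theta\in(0,1)$. Since $\boldsymbol\Sigma-\mathbf I=-\boldsymbol\Sigma(\mathbf K-\mathbf I)$, it is equivalent to require this of $\mathbf K-\mathbf I$. The following three operations preserve tameness and leave the law of the existing variables unchanged.

*Superposition.* Combine finitely many independent tame arrays. At each node, list their first variables, then their second variables, and so on. The resulting graph is the union of their graphs.

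*Padding.* Given a tame array whose graph is contained in $G$, superpose it with an independent standard normal sequence at each node and, for each edge of $G$, a pair of standard normals with correlation $\tau\in(0,1)$ placed at its endpoints. The original arrays are listed first. The result has graph exactly $G$ and infinitely many variables at every node.

*Subdivision.* Suppose that $\mathbf K_{ij}=-\mathbf T$ with $i\ne j$, and that the node $h$ carries no variables. Tameness gives $|T_{kl}|\le c\theta^{\max(k,l)}$. Put $\mathbf D=\operatorname{diag}(\theta^{k/2})$ and $\mathbf T'=\mathbf D^{-1}\mathbf T$, so that $|T'_{kl}|\le c\theta^{\max(k,l)/2}$. Define
$$\xi_h=\mathbf D\xi_i+\mathbf T'\xi_j+z,$$
where $z$ is an independent standard normal sequence. The quadratic form of the new precision matrix is the old one plus $\|x_h-\mathbf Dx_i-\mathbf T'x_j\|^2$. The new array is therefore tame, and its $(i,j)$ block is $-\mathbf T+\mathbf D\mathbf T'=\mathbf 0$. The edge $ij$ has been replaced by the path $i,h,j$. By repetition, it can be replaced by a path of any length.

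**Lemma 3 (Realization).** *Let $\xi$ be a tame array with infinitely many variables at each node. For any admissible marginal covariances there is a smooth $X$ with these marginals such that, for all $j$ and $n$, the first $n$ principal scores of $X_j$ have the same span as $\xi_{j1},\dots,\xi_{jn}$. In particular, $X$ and $\xi$ have the same graph.*

*Proof.* Let $(\zeta_{jk})_k$ be the Gram–Schmidt orthonormalization of $(\xi_{jk})_k$, and set $X_j=\sum_k\mu_{jk}^{1/2}\zeta_{jk}e_{jk}$. Only smoothness needs proof.

For $u_j\in L_j$ we have $\operatorname{Var}\sum_ju_j\ge(\|\boldsymbol\Sigma\|\|\mathbf K\|)^{-1}\sum_j\operatorname{Var}u_j$. So $\mathbf R$ is boundedly invertible.

By tameness, the projection of $\xi_{jk}$ onto the closed span of all other variables of the array has norm $O(\theta^k)$. Its distance from this span is at least $\|\mathbf K\|^{-1/2}$. It follows that $\operatorname{Cov}(\zeta_{jk},\zeta_{il})=O(\theta^k)$ for $i\ne j$, uniformly in $l$. By symmetry, this covariance is $O(\theta^{\max(k,l)})$. These entries of $\mathbf R_0$ remain square-summable after division by $(\mu_{jk}\mu_{il})^\beta$, for every $\beta\ge0$. ∎

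In what follows, variables from different superposed arrays are independent. When we regress a variable of one array on $X_S$, only the variables of that same array therefore contribute.

### 7.4. Holes and Band Graphs

*Proof of Theorem 3.* Let $\mathbf T$ be the symmetric operator on $\ell^2$ whose only non-zero entries are $T_{k,k+1}=T_{k+1,k}=2^{-k-2}$. Its norm is at most $1/4$.

Consider a hole in $\mathcal C$ with consecutive nodes $c_1,\dots,c_n$. On $c_1,\dots,c_4$, take the array whose precision has identity diagonal blocks, the block $-\mathbf T$ on the four pairs $c_1c_2$, $c_2c_3$, $c_3c_4$, $c_4c_1$, and zero blocks elsewhere. It is tame, and (2.1) gives
$$\mathbb E[\xi_{c_1k}\mid\xi_{c_2},\xi_{c_4}]=\mathbb E[\xi_{c_3k}\mid\xi_{c_2},\xi_{c_4}]=\xi_{c_2}(\mathbf T\delta_k)+\xi_{c_4}(\mathbf T\delta_k).\tag{7.1}$$
The same identity holds with the pairs $\{c_1,c_3\}$ and $\{c_2,c_4\}$ exchanged. If $n>4$, subdivide $c_4c_1$ along the rest of the hole. Superpose these arrays for all holes in $\mathcal C$ together with a padding, and apply Lemma 3.

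Let $Y$ retain the first $m$ principal scores of each node. It then retains the four variables $\xi_{c_i1}$ of every hole in $\mathcal C$. Suppose that the graph of $Y$ contains no chord of one of these holes, and let $O$ be the set of nodes outside that hole. In both graphs, $O\cup\{c_2,c_4\}$ separates $c_1$ from $c_3$, and $O\cup\{c_1,c_3\}$ separates $c_2$ from $c_4$.

Assume that $\xi_{c_il}$ is retained for all $i\le4$ and $l\le k$. By (7.1) and Lemma 2, every $\xi_{c_i}(\mathbf T\delta_k)$ is retained. This variable is a non-zero multiple of $\xi_{c_i,k+1}$ plus a retained variable. By induction all the $\xi_{c_ik}$ are retained, and Lemma 1 shows that $Y$ is not finite-dimensional. ∎

*Proof of Proposition 1.* Let $W$ be the set of non-empty binary words of length at most $k$. Let $\mathbf A$ be the adjacency matrix of the forest on $W$ that joins $w$ to $w0$ and $w1$. The matrix $\mathbf T=\mathbf I/2+\mathbf A/8$ has spectrum in $[1/8,7/8]$. Let $Z_1,\dots,Z_{4k-3}$ be the Gaussian Markov chain in $\mathbb R^W$ with $\operatorname{Cov}(Z_s,Z_t)=\mathbf T^{|s-t|/2}$.

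Place $Z_{2t}$ at node $3t$. Place the coordinates of $Z_{2t-1}$ at node $3t-2$ or $3t-1$ according as their words end in $0$ or $1$, listing shorter words first. This finite array has its graph contained in $G$. Pad it and apply Lemma 3.

For $1<t<2k-1$, the pair $N_t=\{3t-2,3t-1\}$ separates $N_{t-1}$ from $N_{t+1}$, and
$$\mathbb E[Z_{2t-3}\mid X_{N_t}]=\mathbb E[Z_{2t+1}\mid X_{N_t}]=\mathbf TZ_{2t-1}.$$
We claim that for $l\le t\le2k-l$, all coordinates of $Z_{2t-1}$ whose words have length at most $l$ are retained. For $l=1$ this is the hypothesis.

Suppose that the claim holds for some $l<k$, and let $l<t<2k-l$. For a word $w$ of length $l$, Lemma 2 shows that both components of $(\mathbf TZ_{2t-1})(w)$ are retained. Up to retained terms, these components are $Z_{2t-1}(w0)/8$ and $Z_{2t-1}(w1)/8$. This proves the claim for $l+1$. Taking $l=t=k$ gives $2^k-1$ linearly independent retained variables at node $3k-2$. ∎

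### 7.5. Incompressible Models

This subsection proves Theorem 4. Constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $G$.

#### 7.5.1. The Model

Let $a,b$ be the two branch nodes of the theta. Choose one interior node on each of its three paths, and label these $1,2,3$. Define operators on $\ell^2$ by $\mathbf E=\delta_1\otimes\delta_1$ and
$$\mathbf N\delta_1=0,\qquad\mathbf N\delta_k=2^{-k}(\delta_{k-1}+\delta_k)\quad(k\ge2).$$
For a small $\lambda>0$, put
$$\mathbf T_1=\lambda\mathbf E,\qquad\mathbf T_2=\lambda\mathbf E+\lambda^2\mathbf N,\qquad\mathbf T_3=\lambda\mathbf E-\lambda^2\mathbf N.$$
On $J=\{a,b,1,2,3\}$, take the tame array with identity diagonal precision blocks, with $\mathbf K_{ia}=\mathbf K_{ib}=-\mathbf T_i$ for $i=1,2,3$, and with no other edges. Subdivide its edges along the theta, pad it with $\tau=\lambda^2$, and apply Lemma 3. For $c\in J$, the variable $x_c=\xi_{c1}$ is a multiple of the first principal score.

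Let $O$ be the set of nodes outside the theta. The set $S'=O\cup\{1,2,3\}$ separates $a$ from $b$, and $S''=O\cup\{a,b\}$ separates $1,2,3$ from one another. By (2.1),
$$\mathbb E[\xi_a(v)\mid X_{S'}]=\mathbb E[\xi_b(v)\mid X_{S'}]=\sum_{i=1}^3\xi_i(\mathbf T_iv),\tag{7.2}$$
$$\mathbb E[\xi_i(v)\mid X_{S''}]=\xi_a(\mathbf T_i^*v)+\xi_b(\mathbf T_i^*v).\tag{7.3}$$
Since $\mathbf N\delta_1=0$ and $\mathbf T_2+\mathbf T_3=2\mathbf T_1$, we have in particular
$$\begin{aligned}\mathbb E[x_a\mid X_{S'}]&=\mathbb E[x_b\mid X_{S'}]=\lambda(x_1+x_2+x_3),\\ \mathbb E[x_1\mid X_{S''}]&=\mathbb E[\tfrac12(x_2+x_3)\mid X_{S''}]=\lambda(x_a+x_b).\end{aligned}\tag{7.4}$$
The covariance of all the variables at the nodes of $J\cup O$ has the expansion
$$\boldsymbol\Sigma=\mathbf I+\lambda\boldsymbol\Sigma_1+O(\lambda^2)\tag{7.5}$$
in Hilbert–Schmidt norm, where the fixed matrix $\boldsymbol\Sigma_1$ involves only the five variables $x_c$.

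#### 7.5.2. Two Estimates

The second estimate below loses integrability, and the first regains it.

**Lemma 4.** *Let $\lambda$ be sufficiently small, let $S\in\{S',S''\}$, and let $Y$ be any compression.*

1. *If $c\in J\setminus S$ and $r$ is a centred square-integrable function of $X_c$ orthogonal to $x_c$, then $\|\mathbb E[r\mid X_S]\|_{L^2}\le C\lambda^2\|r\|_{L^{3/2}}$.*
2. *If $w\in L_S$ and $c\in S$, then $\|w_c-\mathbb E[w_c\mid Y_c]\|_{L^{3/2}}\le C\|\Delta_Sw\|_{L^2}$.*

*Proof.* Let $\Pi:L_c\to L_S$ be the orthogonal projection. By (7.5), $\|\Pi\|=O(\lambda)$. If $u\in L_c$ is orthogonal to $x_c$, then (7.5) shows that its coefficient on $x_c$ is $O(\lambda)\|u\|_{L^2}$. A second use of (7.5) then gives $\|\Pi u\|_{L^2}=O(\lambda^2)\|u\|_{L^2}$.

Let $r=\sum_{n\ge1}r_n$ be the Wiener chaos expansion, in which $r_1$ is orthogonal to $x_c$. Conditional expectation acts on the $n$th chaos as the $n$th symmetric tensor power of $\Pi$ (Janson, 1997, Chapter 4). For small $\lambda$, it follows that
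$$\|\mathbb E[r\mid X_S]\|_{L^2}^2\le\|\Pi r_1\|_{L^2}^2+\sum_{n\ge2}\|\Pi\|^{2n}\|r_n\|_{L^2}^2\le C\lambda^4\sum_{n\ge1}2^{-n}\|r_n\|_{L^2}^2.$$
The hypercontractive inequality of Nelson (1973), from $L^{3/2}$ to $L^2$, states that the last sum is at most $\|r\|_{L^{3/2}}^2$. This proves part 1.

For part 2, let $\mathbb P_S$ be the law of $(X_S,\omega_S)$, and let $\mathbb Q_S$ be the product of its nodewise marginals. Let $\nu_i$ be the eigenvalues of $(\mathbf R_0)_{SS}$. By (7.5), $\sum_i\nu_i^2=O(\lambda^2)$. Diagonalizing the two Gaussian laws gives
$$\mathbb E_{\mathbb P_S}\Big[\Big(\frac{d\mathbb Q_S}{d\mathbb P_S}\Big)^4\Big]=\prod_i\frac{(1+\nu_i)^2}{(1+4\nu_i)^{1/2}}=\frac{\det_2(\mathbf I+(\mathbf R_0)_{SS})^2}{\det_2(\mathbf I+4(\mathbf R_0)_{SS})^{1/2}},$$
where $\det_2$ is the Carleman–Fredholm determinant. Each factor is $1+O(\nu_i^2)$, so the product is at most $2$ for small $\lambda$. Hölder's inequality then yields
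$$\|\Delta_Sw\|_{L^{3/2}(\mathbb Q_S)}\le2\|\Delta_Sw\|_{L^2(\mathbb P_S)}.$$

Now $\Delta_Sw=\sum_{j\in S}w_j-\psi(Y_S)$ for some $\psi$. Under $\mathbb Q_S$ the nodes are independent, so the conditional expectation of this variable given $(X_c,\omega_c)$ has the form $w_c-\psi_c(Y_c)$. By Jensen's inequality,
$$\|w_c-\psi_c(Y_c)\|_{L^{3/2}}\le2\|\Delta_Sw\|_{L^2}.$$
The norm on the left is the same under both measures. Finally, replacing $\psi_c(Y_c)$ with $\mathbb E[w_c\mid Y_c]$ at most doubles it. ∎

#### 7.5.3. From Partial to Exact Retention

Let $Y$ satisfy the hypotheses of Theorem 4. For $c\in J$, put
$$f_c=\mathbb E[x_c\mid Y_c],\qquad\alpha_c=\frac{\mathbb E[f_cx_c]}{\mathbb E[x_c^2]}\in[\varepsilon,1],\qquad\eta=\max_{c\in J}\|x_c-f_c\|_{L^{3/2}}.$$
We show that $\eta=0$.

Let $g_c=f_c/\alpha_c$ and $r_c=\mathbb E[g_c\mid X_c]-x_c$. Then $r_c$ is centred and orthogonal to $x_c$. Hölder's inequality gives
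$$1-\alpha_c=\frac{\mathbb E[(x_c-f_c)x_c]}{\mathbb E[x_c^2]}\le C\eta.$$
Since $\alpha_cr_c=\mathbb E[f_c-x_c\mid X_c]+(1-\alpha_c)x_c$, we obtain $\|r_c\|_{L^{3/2}}\le C\eta/\varepsilon$. For $S\in\{S',S''\}$ and $c\notin S$, Lemma 4(1) therefore gives
$$\big\|\mathbb E[g_c\mid X_S]-\mathbb E[x_c\mid X_S]\big\|_{L^2}\le C\lambda^2\eta/\varepsilon.\tag{7.6}$$

Apply Lemma 2(1) in the following two cases:

- $S=S'$, with $f=g_a$ and $g=g_b$, where we put $w=x_1+x_2+x_3$;
- $S=S''$, with $f=g_1$ and $g=(g_2+g_3)/2$, where we put $w=x_a+x_b$.

In each case, (7.4) and (7.6) show that $\lambda\Delta_Sw+\rho$ and $\lambda\Delta_Sw+\rho'$ are orthogonal, for some $\rho,\rho'$ of $L^2$ norm at most $C\lambda^2\eta/\varepsilon$. Each of two orthogonal vectors is no longer than their difference. Hence
$$\lambda\|\Delta_Sw\|_{L^2}\le\|\rho-\rho'\|_{L^2}+\|\rho\|_{L^2}\le C\lambda^2\eta/\varepsilon.$$
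Every $x_c$ with $c\in J$ is a component of one of the two variables $w$. Lemma 4(2) thus gives
$$\eta\le\frac{C\lambda}{\varepsilon}\,\eta.$$
We fix $\lambda<\varepsilon/C$, a choice that does not depend on $Y$. Then $\eta=0$, and all five variables $x_c$ are retained.

#### 7.5.4. Completion of the Proof

Suppose that $\xi_{cl}$ is retained for all $c\in\{a,b,2,3\}$ and $l\le k$. We have just shown this for $k=1$.

Take $u=\xi_{2k}$ and $v=-\xi_{3k}$. By (7.3), $\mathbb E[u-v\mid X_{S''}]$ is a multiple of $x_a+x_b$, and so it lies in $V_{S''}(Y)$. By Lemma 2, the variables $\xi_a(\mathbf T_2^*\delta_k)$ and $\xi_b(\mathbf T_2^*\delta_k)$ are retained. The last non-zero coordinate of $\mathbf T_2^*\delta_k$ has index $k+1$. Hence $\xi_{a,k+1}$ and $\xi_{b,k+1}$ are retained.

Apply Lemma 2 to these two variables, using (7.2). It shows that $\xi_{ik}+\xi_{i,k+1}$ is retained for $i=2,3$, and therefore so is $\xi_{i,k+1}$. By induction, $V_c(Y)$ is infinite-dimensional for $c\in\{a,b,2,3\}$. Lemma 1 completes the proof of Theorem 4. ∎

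### 7.6. Generic Models

*Proof of Theorem 5.* We approximate an arbitrary law by one that has a graph-preserving projection which is stable under perturbation of the law.

*An extension of finite arrays.* Let $\mathbf A$ be the adjacency matrix of $G$. For small $\tau>0$, the matrix $\boldsymbol\Gamma=(\mathbf I-\tau\mathbf A)^{-1}$ is positive definite. All its entries are positive because $G$ is connected.

Let $Z$ be a finite array whose graph is contained in $G$. For each of its variables $z$, located at a node $i$, introduce the $p$-vector
$$\tau z\,\boldsymbol\Gamma\delta_i+N(0,\boldsymbol\Gamma),$$
with independent noises, and place its $c$th coordinate at node $c$. Denote the new variables by $Z'$, and those at node $c$ by $Z'_c$.

Each new vector $y$ adds
$$\langle y,(\mathbf I-\tau\mathbf A)y\rangle-2\tau zy_i+\tau^2\Gamma_{ii}z^2$$
to the quadratic form of the precision. Thus $(Z,Z')$ has graph exactly $G$. As $\tau\to0$, its precision tends to that of $Z$ extended by the identity. Moreover, for every node $c$,
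$$\mathbb E[Z'_c\mid Z]=\boldsymbol\Theta_cZ,\qquad\text{with }\boldsymbol\Theta_c\text{ diagonal and invertible}.\tag{7.7}$$

*A dense set of laws.* The precisions that differ from the identity only on the first $n$ coordinates of each node, for some $n\ge m$, are dense in $\mathcal M_G$. To see this, compress $\mathbf K-\mathbf I$ to those coordinates.

Take such a law, and let $Z$ consist of its first $n$ coordinates at every node. Extend $Z$ to $Y^0=(Z,Z')$, and then extend $Y^0$ in the same way to $(Y^0,Z'')$. Identify $Z,Z',Z''$, in this order, with initial coordinates $\xi_{jk}$ at each node, and leave the remaining coordinates independent standard normal. The laws $\mathbf K^\tau$ obtained in this way are dense in $\mathcal M_G$.

*Stability.* Fix one such $\mathbf K^\tau$. For matrices $\boldsymbol\Lambda=(\boldsymbol\Lambda_c)_c$, consider the projection
$$Y^{\boldsymbol\Lambda}_c=(Z_c,\ Z'_c+\boldsymbol\Lambda_cZ''_c).$$
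Let $\mathcal N$ be the space of symmetric matrices, indexed by the coordinates of $Y^0$, that are supported on the blocks of distinct non-adjacent nodes. Let $F(\mathbf K,\boldsymbol\Lambda)\in\mathcal N$ consist of these blocks of the precision of $Y^{\boldsymbol\Lambda}$ under the law $\mathbf K$. The map $F$ is smooth, and $F(\mathbf K^\tau,\mathbf 0)=\mathbf 0$. We claim that its derivative in $\boldsymbol\Lambda$ at this point is onto.

Let $\boldsymbol\Sigma$ be the covariance of $Y^0$, and let $\boldsymbol\Omega=\boldsymbol\Sigma^{-1}$. By (7.7), applied to the second extension, the derivatives of the covariance of $Y^{\boldsymbol\Lambda}$ are the matrices $\mathbf J\boldsymbol\Sigma+\boldsymbol\Sigma\mathbf J^\top$. Here $\mathbf J$ ranges over all matrices whose rows indexed by $Z$ vanish. The corresponding derivatives of the precision are $-(\boldsymbol\Omega\mathbf J+\mathbf J^\top\boldsymbol\Omega)$.

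Suppose that $\mathbf M\in\mathcal N$ is orthogonal to all of these. Then the columns of $\mathbf M\boldsymbol\Omega$ indexed by $Z'$ vanish. Hence the symmetric matrix $\mathbf W=\boldsymbol\Omega\mathbf M\boldsymbol\Omega$ is supported on $Z\times Z$. Since $\mathbf M=\boldsymbol\Sigma\mathbf W\boldsymbol\Sigma$ vanishes on diagonal blocks, (7.7) gives
$$\mathbf 0=\mathbf M_{Z'_cZ'_c}=\boldsymbol\Theta_c\boldsymbol\Sigma_{ZZ}\mathbf W_{ZZ}\boldsymbol\Sigma_{ZZ}\boldsymbol\Theta_c.$$
So $\mathbf W=\mathbf 0$ and $\mathbf M=\mathbf 0$, which proves the claim.

By the implicit function theorem, every $\mathbf K$ near $\mathbf K^\tau$ admits a small $\boldsymbol\Lambda$ with $F(\mathbf K,\boldsymbol\Lambda)=\mathbf 0$. By continuity, the blocks on the edges of $G$ remain non-zero, both in $\mathbf K$ and in the precision of $Y^{\boldsymbol\Lambda}$. The union $\mathcal O_m$ of these neighbourhoods is open and dense. This proves part 1.

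*Nested bases.* The set $\bigcap_m\mathcal O_m$ is a dense $G_\delta$ by Baire's theorem. For a law in this set and any $m$, the projection just constructed has the same dimension at every node. Its defining subspace of $\mathcal H_j$ contains $b_{j1},\dots,b_{jm}$, and it lies in the span of $b_{j1},\dots,b_{jN}$ for some $N$. Repeating the construction with $N+1$ in place of $m$, and so on, gives strictly increasing subspaces with dense union. Orthonormal bases adapted to these subspaces prove part 2. ∎

## References

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Burke, C. J. and Rosenblatt, M. (1958). A Markovian function of a Markov chain. *Ann. Math. Statist.* 29, 1112–1122.

van Enter, A. C. D., Fernández, R. and Sokal, A. D. (1993). Regularity properties and pathologies of position-space renormalization-group transformations. *J. Stat. Phys.* 72, 879–1167.

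Fulkerson, D. R. and Gross, O. A. (1965). Incidence matrices and interval graphs. *Pacific J. Math.* 15, 835–855.

*Functional exponential-family graphical models: estimation, structure recovery, and minimax optimality* (2026). arXiv:2612.31809.

Han, F., Qiu, H., Liu, H. and Caffo, B. (2014). On the impact of dimension reduction on graphical structures. arXiv:1404.7547.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kim, K. and Li, B. (2026). Learning functional graphs with nonlinear sufficient dimension reduction. arXiv:2601.15696.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lindquist, A. and Picci, G. (2015). *Linear Stochastic Systems*. Springer.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12, 211–227.

Qiao, X., Guo, S. and James, G. M. (2019). Functional graphical models. *J. Amer. Statist. Assoc.* 114, 211–222.

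Rose, D. J. (1970). Triangulated graphs and the elimination process. *J. Math. Anal. Appl.* 32, 597–609.

Waghmare, K. G., Masak, T. and Panaretos, V. M. (2023). The functional graphical lasso. arXiv:2306.02347.

Zapata, J., Oh, S.-Y. and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes. *Biometrika* 109, 665–681.

Zhao, B., Wang, Y. S. and Kolar, M. (2022). FuDGE: a method to estimate a functional differential graph in a high-dimensional setting. *J. Mach. Learn. Res.* 23. arXiv:2003.05402.

Zhao, B., Zhai, P. S., Wang, Y. S. and Kolar, M. (2024). High-dimensional functional graphical model structure learning via neighborhood selection approach. *Electron. J. Stat.* 18. arXiv:2105.02487.
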